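# Sharp limits of strong duality for multiobjective optimization problems with D.C. constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boţ and Wanka proved strong duality for multiobjective problems with convex objective functions and D.C. constraints under a Slater-type qualification. We ask how much of this can be secured by a good choice of the constraints, when the variables, the objectives and the feasible set are fixed. We minimize the $k$ coordinates over the epigraph of a $C^{1,\alpha}$ function, $0\le\alpha<1$, whose partial derivatives lie in $[-2,-1/2]$. The efficient solutions form a hypersurface, and all are properly efficient. One D.C. constraint can always be chosen so that, after linearization at the solution, Slater's condition holds on a set of solutions of Hausdorff dimension at least $(k-1)\alpha$, and strong duality on a set of dimension at least $\max\{k-2,(k-1)\alpha\}$. For each of these numbers we construct a feasible set for which no finite system of D.C. constraints with proper convex data does better.

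**Key words:** Multiobjective optimization, D.C. constraints, Conjugate duality, Constraint qualifications, Hausdorff dimension

## 1. Introduction

A standard route to duality for problems with D.C. constraints is linearization. Martinez-Legaz and Volle [13] used it to write the feasible set as a union of convex sets. Boţ and Wanka [4] attached a multiobjective dual to each of these sets. Under a Slater-type qualification, they showed that the value of every properly efficient solution is attained in one of the duals ([4], Theorem 4.2). Later optimality and duality conditions (see for instance [8], [9]) likewise concern given constraint functions.

The feasible set does not determine these functions. Every closed subset of $\mathbb R^k$ can be described by a D.C. constraint (cf. [2], [19]), and in many ways. One may therefore hope to remove the qualification by choosing the description well. We determine how far this is possible for $k$ coordinate objectives and a class of epigraphs of $C^{1,\alpha}$ functions, $0\le\alpha<1$. No auxiliary variables are allowed, and the constraints are linearized at the solution under consideration. In the worst case, the best description gives Slater's condition on a set of dimension exactly $(k-1)\alpha$. For strong duality the corresponding dimension is exactly $\max\{k-2,(k-1)\alpha\}$ (Theorems 5.1 and 5.2). The efficient set has dimension $k-1$, so strong duality can fail almost everywhere on it for every description.

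These results rest on a restriction theorem for scalar functions. Every $C^{1,\alpha}$ function of $d$ variables is touched by some D.C. majorant on a set of dimension at least $d\alpha$, and coincides with some D.C. function on a set of dimension at least $\max\{d-1,d\alpha\}$. We prove that both numbers are optimal (Theorem 4.1).

The closest results we know concern one variable. Buczolich [6], [7] found the sharp dimension $\alpha$ for convex or concave restrictions of $C^{1,\alpha}$ functions. Angel, Balka, Máthé and Peres [1], answering a question of Kahane and Katznelson [12], found the sharp dimension $\max\{1/2,\alpha\}$ for restrictions of bounded variation of $\alpha$-Hölder functions. Applied to derivatives, their theorem bounds coincidence sets with D.C. functions by $\max\{1/2,\alpha\}$. It thus gives our bound for these sets when $d=1$ and $\alpha\ge1/2$. Sinai [18] and Molchan [15] computed the dimension of the contact set of one particular convex envelope for integrated Brownian and fractional Brownian motion. Here all D.C. functions must be treated at once, in every dimension.

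Section 2 formulates the problem. In Section 3 we use an entropic smoothing to split contact sets into pieces which are nearly flat at every scale. Section 4 constructs a function for which all such pieces are small. Section 5 transfers the result to the multiobjective duals, and Section 6 considers the two ends of the range of smoothness.

## 2. The formulation of the problem

Let $k\ge2$ and $d=k-1$. We write the points of $\mathbb R^k$ as $x=(y,s)$, with $y\in\mathbb R^d$ and $s\in\mathbb R$. Closed Euclidean balls are denoted by $B(y,r)$, the orthogonal projection onto a subspace $V$ by $\pi_V$, and the Hausdorff dimension by $\dim$.

For $0\le\alpha\le1$, let $C^{1,\alpha}$ be the set of continuously differentiable functions $\varphi:\mathbb R^d\to\mathbb R$ with bounded gradient such that, for some $K$,
$$|\nabla\varphi(y)-\nabla\varphi(z)|\le K|y-z|^\alpha\qquad(y\ne z).$$
Let $\mathcal F_\alpha$ consist of those $\varphi\in C^{1,\alpha}$ whose partial derivatives take their values in $[-2,-1/2]$. For $\varphi\in\mathcal F_\alpha$ we consider
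$$(P_\varphi)\qquad \operatorname*{v-min}_{x\in\mathcal A}f(x),\qquad f(x)=x,\qquad \mathcal A=\{(y,s):s\ge\varphi(y)\}.$$

The efficient set $\mathcal E$ is the graph of $\varphi$. Indeed, points above the graph are dominated. If $\bar x$ lies on the graph and $x\in\mathcal A$, the mean value theorem gives $\langle\lambda,x-\bar x\rangle\ge0$ for some $\lambda\in[1/2,2]^k$. Hence $\bar x$ is properly efficient in the sense of Geoffrion [10], with constant $4d$.

**DEFINITION 2.1** *A description of $\mathcal A$ is a finite family $\mathcal D=(g_i,h_i)_{i=1}^m$ of pairs of proper convex functions on $\mathbb R^k$ such that every $h_i$ is subdifferentiable on $\mathcal A$ and*
$$\mathcal A=\{x:g_i(x)-h_i(x)\le0,\ i=1,\dots,m\}.$$

We keep the conventions of [4], in particular $(+\infty)-(+\infty)=+\infty$ and $0\cdot(+\infty)=+\infty$. For $x^*=(x_1^*,\dots,x_m^*)$ with all $h_i^*(x_i^*)$ finite, put
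$$\ell_i(x)=\langle x_i^*,x\rangle-h_i^*(x_i^*),\qquad \mathcal A_{x^*}=\{x:g_i(x)\le\ell_i(x),\ i=1,\dots,m\}.$$
We have $\ell_i\le h_i$, with equality at $\bar x$ exactly when $x_i^*\in\partial h_i(\bar x)$. Thus $\mathcal A_{x^*}$ is a convex subset of $\mathcal A$. If it is non-empty, then $h_i^*(x_i^*)\le g_i^*(x_i^*)$ for all $i$, so $x^*$ is one of the indices used in [4]. The qualification needed there for a single index is Slater's condition:
$$(CQ_{sx^*})\qquad\text{there is }x'\text{ such that }g_i(x')<\ell_i(x'),\quad i=1,\dots,m.$$

The dual $(D_{x^*})$ of [4] maximizes the vector with components
$$h_{x^*j}(p,q,\lambda,t)=-f_j^*(p_j)-\big((q^j)^Tg\big)^*\Big(-\frac1{k\lambda_j}\sum_{l=1}^k\lambda_lp_l+\sum_{i=1}^mq_i^jx_i^*\Big)+t_j$$
over
$$\mathcal B_{x^*}=\Big\{(p,q,\lambda,t):\lambda\in\operatorname{int}\mathbb R^k_+,\ \sum_j\lambda_jq^j\ge0,\ \sum_j\lambda_jt_j=\sum_{j,i}\lambda_jq_i^jh_i^*(x_i^*)\Big\},$$
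where $p_j\in\mathbb R^k$, $q^j\in\mathbb R^m$ and $t_j\in\mathbb R$ for $j=1,\dots,k$.

**DEFINITION 2.2** *The set $Q(\mathcal D)$ consists of the $\bar x\in\mathcal E$ which belong to some $\mathcal A_{x^*}$ satisfying $(CQ_{sx^*})$. The set $S(\mathcal D)$ consists of the $\bar x\in\mathcal E$ for which there are $x_i^*\in\partial h_i(\bar x)$, $i=1,\dots,m$, and $(p,q,\lambda,t)\in\mathcal B_{x^*}$ with $f(\bar x)=h_{x^*}(p,q,\lambda,t)$.*

Thus $Q(\mathcal D)$ is the set where the proof of strong duality in [4] applies, and $S(\mathcal D)$ is the set where strong duality holds for a linearization at the solution.

**PROPOSITION 2.1** *Let $\bar x\in\mathcal A_{x^*}$. Then $f(\bar x)$ is a feasible value of $(D_{x^*})$ if and only if there are $\lambda\in\operatorname{int}\mathbb R^k_+$ and $\mu\in\mathbb R^m_+$ such that*
$$\langle\lambda,x-\bar x\rangle+\sum_{i=1}^m\mu_i\big(g_i(x)-\ell_i(x)\big)\ge0\qquad\text{for all }x\in\bigcap_{i=1}^m\operatorname{dom}g_i.\tag{1}$$

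**Proof.** Suppose that $\bar x=h_{x^*}(p,q,\lambda,t)$ with $(p,q,\lambda,t)\in\mathcal B_{x^*}$. Since this value is finite, $p_j$ is the $j$-th unit vector and $f_j^*(p_j)=0$. For $x$ as in (1), the definition of the conjugate gives
$$\bar x_j\le\frac{\langle\lambda,x\rangle}{k\lambda_j}+\sum_iq_i^j\big(g_i(x)-\langle x_i^*,x\rangle\big)+t_j.$$
Multiplying by $\lambda_j$ and summing yields (1) with $\mu=\sum_j\lambda_jq^j$.

Conversely, assume (1). It is an equality at $\bar x$, because $\bar x\in\mathcal A_{x^*}$. Put $c=\langle\lambda,\bar x\rangle-\sum_i\mu_ih_i^*(x_i^*)$, let $p_j$ be the $j$-th unit vector, and set
$$q^j=\frac{\mu}{k\lambda_j},\qquad t_j=\bar x_j-\frac c{k\lambda_j}.$$
This element belongs to $\mathcal B_{x^*}$. By (1), the conjugate of $(q^j)^Tg$ appearing in $h_{x^*j}$ equals $-c/(k\lambda_j)$. Hence $h_{x^*j}(p,q,\lambda,t)=\bar x_j$. $\square$

**PROPOSITION 2.2** *If $\bar x\in Q(\mathcal D)$, then $(CQ_{sx^*})$ holds for some choice of $x_i^*\in\partial h_i(\bar x)$. Moreover, $Q(\mathcal D)\subseteq S(\mathcal D)$.*

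**Proof.** Let $\bar x\in\mathcal A_{x^*}$ and let $x'$ be a Slater point. Whenever $\ell_i(\bar x)<h_i(\bar x)$, replace $x_i^*$ by an element of $\partial h_i(\bar x)$. Each modified constraint is strict at $\bar x$ and finite at $x'$. By convexity, $(1-\theta)\bar x+\theta x'$ is a Slater point of the new system for small $\theta>0$.

The point $\bar x$ is properly efficient in the new convex set $\mathcal A_{x^*}$. By [10] it minimizes $\langle\lambda,\cdot\rangle$ there for some $\lambda\in\operatorname{int}\mathbb R_+^k$. Slater's condition provides Lagrange multipliers, that is, (1). $\square$

**REMARK 2.1** The requirement $x_i^*\in\partial h_i(\bar x)$ is needed for $S(\mathcal D)$ to be informative. Add to any description the redundant constraint $0-\exp\langle\lambda,x\rangle\le0$, where $\lambda\in\operatorname{int}\mathbb R_+^k$. The tangent of the exponential at a point $z$ with $\langle\lambda,z\rangle=\langle\lambda,\bar x\rangle+1$ is a positive multiple of $\langle\lambda,x-\bar x\rangle$. If such tangents were admitted, (1) could be satisfied at every feasible $\bar x$, efficient or not.

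## 3. Contact sets of scalar D.C. functions

In this section and the next, $u$ and $v$ are real-valued convex functions on $\mathbb R^d$. For a differentiable function $\varphi$ put
$$R_\varphi(y,z)=\varphi(z)-\varphi(y)-\langle\nabla\varphi(y),z-y\rangle,\qquad \Delta_u(y,z)=u(z)+u(2y-z)-2u(y).$$
Convexity gives
$$0\le u(z)-u(y)-\langle a,z-y\rangle\le\Delta_u(y,z)\qquad(a\in\partial u(y)).\tag{2}$$
We distinguish three kinds of contact:
$$\begin{aligned}
Z_\varphi(u,v)&=\{y:\varphi(y)=u(y)-v(y)\},\\
T_\varphi(u,v)&=\{y\in Z_\varphi(u,v):\nabla\varphi(y)\in\partial u(y)-\partial v(y)\},\\
T^+_\varphi(u,v)&=\{y\in T_\varphi(u,v):R_\varphi(y,z)\le\Delta_u(y,z)\text{ for all }z\}.
\end{aligned}$$

If $u-v\ge\varphi$, the three sets coincide. Indeed, let $y\in Z_\varphi(u,v)$ and $a'\in\partial v(y)$. The differentiable function $\varphi(z)+v(y)+\langle a',z-y\rangle$ of $z$ touches $u$ from below at $y$. Its gradient at $y$ therefore belongs to $\partial u(y)$, and (2) gives $R_\varphi(y,\cdot)\le\Delta_u(y,\cdot)$.

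We begin with a lower bound. The argument is familiar from the Burgers equation (cf. Handa [11]).

**PROPOSITION 3.1** *Let $\varphi\in C^{1,\alpha}$, $u=|\cdot|^2$ and $v=(u-\varphi)^{**}$. Then $v$ is real-valued, $u-v\ge\varphi$, and $Z_\varphi(u,v)$ is a non-empty set of dimension at least $d\alpha$.*

**Proof.** For every $p\in\mathbb R^d$, the function $u-\varphi-\langle p,\cdot\rangle$ attains its minimum at some $y$. Thus $u-\varphi$ has an affine minorant which is exact at $y$. Consequently $v$ is finite, $y\in Z_\varphi(u,v)$, and $p=2y-\nabla\varphi(y)$. The locally $\alpha$-Hölder map $y\mapsto2y-\nabla\varphi(y)$ therefore sends $Z_\varphi(u,v)$ onto $\mathbb R^d$. For $\alpha>0$, such a map increases dimension by a factor of at most $1/\alpha$. $\square$

**LEMMA 3.1** *For $\varphi\in C^{1,0}$, the set $Z_\varphi(u,v)\setminus T_\varphi(u,v)$ has dimension at most $d-1$.*

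**Proof.** At a point $y$ of this set, the compact convex set $\nabla\varphi(y)-\partial u(y)+\partial v(y)$ does not contain $0$. By separation and upper semicontinuity of the subdifferentials, there are a unit vector $e$ and $c>0$ such that the one-sided derivative of $\varphi-u+v$ in direction $e$ is at least $c$ near $y$. This function is locally Lipschitz, so its zeros near $y$ lie on a Lipschitz graph over $e^\perp$. Countably many such neighborhoods cover the set. $\square$

The tangential contact is harder to control. The next lemma replaces $\partial\psi$ by a monotone map whose near-constancy forces $\psi$ to be flat on both sides of a point. It uses the log-Laplace transform of a log-concave measure, as does the entropic barrier of Bubeck and Eldan [5].

We need the following consequence of Borell's lemma ([3]; see [14], Appendix III). If $Y$ is an affine function of a random vector with log-concave density, then $(\mathbb E|Y|^r)^{1/r}\le C_0r\,\mathbb E|Y|$ for all $r\ge1$, with an absolute constant $C_0$. Write $\|Y\|_2=(\mathbb EY^2)^{1/2}$. Taking $r=2$, and summing the exponential series, we obtain an absolute constant $c>0$ such that
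$$\mathbb E|Y|\ge c\|Y\|_2,\qquad\text{and}\qquad\mathbb Ee^{|Y|}\le2\ \text{ whenever }\|Y\|_2\le c.\tag{3}$$

**LEMMA 3.2** *Let $\psi:\mathbb R^d\to\mathbb R$ be convex and $r>0$. There are constants $M$ and $C$ with the following property. For every $\omega\in(0,1/2)$ there exist a monotone map $G:\mathbb R^d\to B(0,M)$ and ellipsoids $E_y$, $y\in\mathbb R^d$, centered at $0$, such that*

*(i) $\Delta_\psi(y,y+w)\le C\omega\log(1/\omega)$ if $w\in E_y$ and $|y|+|w|\le r$;*

*(ii) $z-y\in C\delta E_y$ if $0<\delta\le1$ and $\langle G(z)-G(y),z-y\rangle\le\delta^2\omega$.*

**Proof.** Let $M>0$ bound the subgradients of $\psi$ on $B(0,r)$, and let $dp$ be the uniform probability measure on $B(0,M)$. Put
$$\psi^\#(p)=\max_{|z|\le r}\{\langle p,z\rangle-\psi(z)\},\qquad \tilde\psi(y)=\omega\log\int\exp\frac{\langle p,y\rangle-\psi^\#(p)}{\omega}\,dp.$$
Let $|y|\le r$. The function $p\mapsto\langle p,y\rangle-\psi^\#(p)$ is $2r$-Lipschitz, and attains its maximum $\psi(y)$ at any $p_0\in\partial\psi(y)$. It is therefore at least $\psi(y)-4rM\omega$ on the ball $(1-\omega)p_0+\omega B(0,M)$, which has measure $\omega^d$. Hence
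$$0\le\psi-\tilde\psi\le\omega\big(4rM+d\log(1/\omega)\big)\quad\text{on }B(0,r).\tag{4}$$

Let $G=\nabla\tilde\psi$. For fixed $y$, give $p$ the probability density proportional to the integrand defining $\tilde\psi(y)$. This density is log-concave and has mean $G(y)$, so $|G(y)|\le M$. With $Y_w=\langle p-G(y),w\rangle/\omega$ we have
$$D(y,w):=\tilde\psi(y+w)-\tilde\psi(y)-\langle G(y),w\rangle=\omega\log\mathbb Ee^{Y_w}\ge0.$$
In particular $G$ is monotone, since
$$\langle G(z)-G(y),z-y\rangle=D(y,z-y)+D(z,y-z).$$

Define $E_y=\{w:\|Y_w\|_2\le c\}$. This is an ellipsoid, because the covariance of $p$ is positive definite. For $w\in E_y$, (3) gives $D(y,\pm w)\le\omega\log2$. Together with (4), this proves (i).

Under the hypothesis of (ii), $Y=Y_{z-y}$ satisfies $\mathbb Ee^Y\le e^{\delta^2}\le1+2\delta^2$. On the other hand, $e^Y\ge1+Y+Y_+^2/2$, $\mathbb EY=0$ and $\mathbb EY_+=\mathbb E|Y|/2$. By (3),
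$$\mathbb Ee^Y\ge1+\tfrac18(\mathbb E|Y|)^2\ge1+\tfrac18c^2\|Y\|_2^2.$$
Thus $\|Y\|_2\le4\delta/c$, that is, $z-y\in(4\delta/c^2)E_y$. $\square$

We now isolate the property of $\varphi\in C^{1,\alpha}$ which makes its contact sets small. Given $\eta,\rho\in(0,1)$, put $\tau=\rho^{3\eta}$. For $y\in\mathbb R^d$ and a linear subspace $V$, let $W(y,V,\rho)$ be the set of $z\in B(y,\rho)$ satisfying
$$\operatorname{dist}(z,y+V)\le\tau\rho,\qquad|R_\varphi(y,z)|\le\tau\rho^{1+\alpha},\qquad|\pi_V(\nabla\varphi(z)-\nabla\varphi(y))|\le\tau\rho^\alpha.\tag{5}$$
The triple $(y,V,\rho)$ is called *one-sided* if
$$R_\varphi(y,z)\le\tau\rho^{1+\alpha}\qquad\text{for all }z\in(y+V)\cap B(y,2\rho).\tag{6}$$

**DEFINITION 3.1** *The function $\varphi$ has property $(H)$ if for each $\eta\in\{1/2,1/3,\dots\}$ there are $\gamma>0$ and $L\in\mathbb N$ such that the following holds for $\rho_i=2^{-(1+\gamma)^i}$ and all large $i$. For every $y\in B(0,1/\rho_i)$ and every $V$, the set $W(y,V,\rho_i)$ is covered by $L$ sets of diameter at most $\rho_{i+1}$. Property $(H^+)$ requires this only for one-sided triples.*

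The next proof iterates this covering. A similar sequence of scales is used in [1], Theorem 4.3.

**THEOREM 3.1** *Let $\varphi\in C^{1,\alpha}$. Property $(H)$ implies $\dim T_\varphi(u,v)\le d\alpha$ for all $u,v$. Property $(H^+)$ implies $\dim T^+_\varphi(u,v)\le d\alpha$ for all $u,v$.*

**Proof.** Fix $r>1$, and let $T$ be the part of the relevant contact set lying in $B(0,r-1)$. Fix $\eta$ and the corresponding $\gamma$ and $L$. Apply Lemma 3.2 to $\psi=u+v$ with $\omega=\rho_i^{1+\alpha+4\eta}$, and call the resulting map $G_i$.

We claim that for all large $i$ and every $y\in T$ there is a subspace $V$ such that
$$\big\{z\in T\cap B(y,\rho_i):\langle G_i(z)-G_i(y),z-y\rangle\le\rho_i^{1+\alpha+12\eta}\big\}\subseteq W(y,V,\rho_i),\tag{7}$$
and such that $(y,V,\rho_i)$ is one-sided if $y\in T^+_\varphi(u,v)$.

Write $\rho=\rho_i$, $\delta=\rho^{4\eta}$ and $\sigma=C\omega\log(1/\omega)$. For large $i$ we have
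$$2\rho\le1,\qquad2C\delta\le\tau\le1,\qquad2\sigma\le\tau\rho^{1+\alpha}.$$
Let $V$ be spanned by the principal semiaxes of $E_y$ of length at least $2\rho$. Then $V\cap B(0,2\rho)\subseteq E_y$, and every point of $E_y$ lies within $2\rho$ of $V$. By Lemma 3.2(i), both $\Delta_u(y,\cdot)$ and $\Delta_v(y,\cdot)$ are at most $\sigma$ on
$$\Omega=y+\big(E_y\cap B(0,2\rho)\big).$$
This gives (6) when $y\in T_\varphi^+(u,v)$.

Let $z$ belong to the left-hand side of (7). By Lemma 3.2(ii), $z-y\in C\delta E_y\subseteq\frac12E_y$, which yields the first inequality in (5). Write $\nabla\varphi(y)=a_y-a'_y$ with $a_y\in\partial u(y)$ and $a'_y\in\partial v(y)$, and do the same at $z$. By (2), the convex functions
$$\bar u=u-u(y)-\langle a_y,\cdot-y\rangle,\qquad\bar v=v-v(y)-\langle a'_y,\cdot-y\rangle$$
take values in $[0,\sigma]$ on $\Omega$. Since $R_\varphi(y,z)=\bar u(z)-\bar v(z)$, the second inequality in (5) follows. If $e\in V$ and $|e|\le\rho$, then $e\in\frac12E_y$ and $z+e\in\Omega$. Therefore
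$$\langle a_z-a_y,e\rangle\le\bar u(z+e)-\bar u(z)\le\sigma.$$
Thus $|\pi_V(a_z-a_y)|\le\sigma/\rho$, and the same bound holds for $a'_z-a'_y$. This gives the third inequality in (5) and proves the claim.

Choose $i_0\ge1$ so that $r\le1/\rho_{i_0}$, and so that the claim and the covering in Definition 3.1 apply for $i\ge i_0$. For $n>i_0$, the map $G_{i_0}+\dots+G_n$ takes its values in $B(0,nM)$. We can therefore partition $T$ into
$$O\big(n^d\rho_n^{-d(\alpha+12\eta)}\big)$$
classes, each of whose images under this map has diameter at most $\rho_n^{\alpha+12\eta}$.

Let $y,z$ lie in one class, with $|y-z|\le\rho_i$ and $i_0\le i<n$. All the summands are monotone, so
$$\langle G_i(z)-G_i(y),z-y\rangle\le\rho_n^{\alpha+12\eta}\rho_i\le\rho_i^{1+\alpha+12\eta}.$$
By (7), every subset of a class with diameter at most $\rho_i$ splits into at most $L$ sets of diameter at most $\rho_{i+1}$. Starting from a fixed finite cover at scale $\rho_{i_0}$, we cover $T$ by
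$$O\big(n^dL^n\rho_n^{-d(\alpha+12\eta)}\big)$$
sets of diameter at most $\rho_n$. Since $\log(n^dL^n)=o(\log(1/\rho_n))$, we get $\dim T\le d(\alpha+12\eta)$. Finally let $\eta\to0$ and $r\to\infty$. $\square$

## 4. Functions with small contact sets

Fix $0\le\alpha<1$. Let $\chi$ be a smooth function which equals $1$ on $[-1,1]^d$ and vanishes outside $[-2,2]^d$. For $n\ge1$ and $\nu\in\mathbb Z^d$, choose $\xi_{n,\nu}$ uniformly in $[-1,1]$ and $\zeta_{n,\nu}$ uniformly in $B(0,1)\subseteq\mathbb R^d$, all independently. Define
$$\varphi(y)=\sum_{n\ge1}\frac{2^{-n(1+\alpha)}}{n^2}\sum_{\nu\in\mathbb Z^d}\chi(2^ny-\nu)\big(\xi_{n,\nu}+\langle\zeta_{n,\nu},2^ny-\nu\rangle\big).\tag{8}$$
The $n$-th term has gradient $O(n^{-2}2^{-n\alpha})$ and Hessian $O(n^{-2}2^{n(1-\alpha)})$. Its gradient therefore has $\alpha$-Hölder constant $O(n^{-2})$. Hence $\varphi\in C^{1,\alpha}$, and a deterministic constant $K$ bounds $|\varphi|$, $|\nabla\varphi|$ and the Hölder constant of $\nabla\varphi$.

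The one-sided part of the next proof uses the fact that independent perturbations rarely produce ties, as in the isolation lemma of [16].

**PROPOSITION 4.1** *Almost surely, the function (8) has property $(H^+)$. If $\alpha>(d-1)/(d+1)$, it almost surely has property $(H)$.*

**Proof.** We treat the two assertions together. Put $\kappa=1$ for $(H^+)$, and $\kappa=1+\alpha-d(1-\alpha)$ for $(H)$. In both cases $0<\kappa<2$. It suffices to consider one value of $\eta$. Let $\gamma=\kappa\eta/(18d)$ and let $\rho=\rho_i$ be small. Choose $n$ with $\rho^{1+2\gamma}/2<2^{-n}\le\rho^{1+2\gamma}$, and set
$$\varepsilon=\rho^{1+\eta},\qquad\beta=2^n\varepsilon\le2\rho^{\eta/2},\qquad J_\nu=2^{-n}\big(\nu+[-1,1]^d\big).$$
Note that $n=O(\log(1/\rho))$. All implied constants below are deterministic and independent of $i$ and of the points, subspaces and affine functions considered.

*Step 1: a fixed subspace and affine function.* Fix a point $y'$, a subspace $V'$ of dimension $j$, and an affine function $a$. Put $F=y'+V'$. For $(H^+)$, call $J_\nu$ *marked* if it meets $F$ and
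$$\Big|\max_{F\cap J_\nu}(\varphi-a)\Big|\le\varepsilon^{1+\alpha}.\tag{9}$$
For $(H)$, call it *marked* if some $z\in F\cap J_\nu$ satisfies
$$|(\varphi-a)(z)|\le\varepsilon^{1+\alpha},\qquad|\pi_{V'}\nabla(\varphi-a)(z)|\le\varepsilon^\alpha.\tag{10}$$

Condition on all coefficients except $\xi_{n,\nu}$ and $\zeta_{n,\nu}$. Their contribution to $\varphi$ on $J_\nu$ is the affine function
$$n^{-2}2^{-n(1+\alpha)}\big(\xi_{n,\nu}+\langle\zeta_{n,\nu},2^nz-\nu\rangle\big).$$
For given $\zeta_{n,\nu}$, condition (9) confines $\xi_{n,\nu}$ to an interval of length $2n^2\beta^{1+\alpha}$.

For (10), take a fixed $\varepsilon$-net of $F\cap J_\nu$ with $O(\beta^{-j})$ points. If the cube is marked, then (10) holds at a point of the net with both bounds multiplied by $K+2$. At a given point, the second inequality confines $\pi_{V'}\zeta_{n,\nu}$ to a ball of radius $O(n^2\beta^\alpha)$. For given $\zeta_{n,\nu}$, the first confines $\xi_{n,\nu}$ to an interval of length $O(n^2\beta^{1+\alpha})$. The conditional probability of (10) is therefore
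$$O\big(n^{2j+2}\beta^{-j+j\alpha+1+\alpha}\big)=O\big(n^{2d+2}\beta^\kappa\big).$$
In both cases, for small $\rho$, the cube is marked with conditional probability at most $\rho^{\kappa\eta/3}$.

Consider $l$ distinct indices $\nu$ which are congruent modulo $4\mathbb Z^d$. The term of level $n$ belonging to any one of them vanishes near the other $l-1$ cubes. Conditionally on all remaining coefficients, the $l$ markings are thus independent. At most $\rho^{-3\gamma d}=\rho^{-\kappa\eta/6}$ cubes meet $B(y',2\rho)$. Among any $4^dl$ indices, some $l$ are congruent. Hence
$$\mathbb P\big(\text{at least }4^dl\text{ marked cubes meet }B(y',2\rho)\big)\le\rho^{l\kappa\eta/6}.\tag{11}$$

*Step 2: a finite net.* For small $\rho$ there is a deterministic family of at most $\rho^{-A}$ triples $(y',V',a)$, with $A$ depending only on $d$, which has the following property. Given $|y|\le1/\rho$, a subspace $V$, and an affine function $a_0$ with $|a_0(y)|,|\nabla a_0|\le K$, some triple satisfies
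$$\max\big\{|y-y'|,\ \|\pi_V-\pi_{V'}\|,\ |a_0(y)-a(y)|,\ |\nabla a_0-\nabla a|\big\}\le\rho^6.\tag{12}$$
Choose $l$ with $l\kappa\eta/6\ge A+1$, and put $L=4^dl$. The sum of the probabilities (11) over the family is at most $\rho_i$. By the Borel–Cantelli lemma, almost surely, for all large $i$ and every triple of the family, fewer than $L$ marked cubes meet $B(y',2\rho)$.

*Step 3: arbitrary $y$ and $V$.* Apply (12) to the tangent function $a_0$ of $\varphi$ at $y$. On $B(y,3\rho)$ we have $\varphi-a=R_\varphi(y,\cdot)+O(\rho^6)$, and $R_\varphi(y,\cdot)$ has Lipschitz constant $O(\rho^\alpha)$. Recall that $\tau=\rho^{3\eta}$, so $\tau\rho^{1+\alpha}\ge\rho^5$.

Let $z\in W(y,V,\rho)$, let $z'$ be its projection onto $F$, and choose $J_\nu\ni z'$. Then $|z-z'|\le2\tau\rho$ and $z'\in B(y',2\rho)$. By (5),
$$|(\varphi-a)(z')|=O(\tau\rho^{1+\alpha})=o(\varepsilon^{1+\alpha}).\tag{13}$$
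In the case of $(H)$ we have $\alpha>0$, and
$$|\pi_{V'}\nabla(\varphi-a)(z')|\le\tau\rho^\alpha+K(2\tau\rho)^\alpha+O(\rho^6)=o(\varepsilon^\alpha).$$
Thus (10) holds at $z'$. In the case of $(H^+)$, every point of $F\cap J_\nu$ lies within $O(\rho^6)$ of $(y+V)\cap B(y,2\rho)$. By (6), $\varphi-a\le\varepsilon^{1+\alpha}$ on $F\cap J_\nu$. Together with (13), this gives (9).

In either case $J_\nu$ is marked. So $W(y,V,\rho)$ is covered by the $2\tau\rho$-neighborhoods of at most $L$ cubes. For small $\rho$ their diameters are at most
$$2\sqrt d\,\rho^{1+2\gamma}+4\rho^{1+3\eta}\le\rho^{1+\gamma}=\rho_{i+1}.\qquad\square$$

**THEOREM 4.1** *Let $0\le\alpha<1$.*

*(a) There is $\varphi\in\mathcal F_\alpha$ such that $\dim T_\varphi^+(u,v)\le d\alpha$ for all real-valued convex $u,v$. In particular, every D.C. majorant of $\varphi$ touches it on a set of dimension at most $d\alpha$.*

*(b) There is $\varphi\in\mathcal F_\alpha$ such that $\dim Z_\varphi(u,v)\le\max\{d-1,d\alpha\}$ for all real-valued convex $u,v$.*

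**Proof.** Both bounds are preserved when $\varphi$ is multiplied by a positive constant or an affine function is added to it. If $|\nabla\varphi|\le K$, then the partial derivatives of $\varphi(y)/(2K)-\sum_jy_j$ lie in $[-2,-1/2]$. It therefore suffices to find examples in $C^{1,\alpha}$.

(a) Apply Proposition 4.1 and Theorem 3.1.

(b) Suppose first that $(d,\alpha)\ne(1,0)$. Put $\alpha'=\max\{\alpha,(d-1)/d\}$, so that $(d-1)/(d+1)<\alpha'<1$. Take (8) with exponent $\alpha'$. This function belongs to $C^{1,\alpha}$. By Proposition 4.1, Theorem 3.1 and Lemma 3.1, almost surely all its coincidence sets have dimension at most $d\alpha'=\max\{d-1,d\alpha\}$.

Let now $d=1$ and $\alpha=0$. Consider the Banach space of bounded functions with bounded uniformly continuous derivative, under the $C^1$ norm. For $r,N\in\mathbb N$, let $\mathcal O_{r,N}$ consist of those $\varphi$ with the following property. For all convex $N$-Lipschitz functions $u,v:[-r,r]\to[-N,N]$, the set $\{\varphi=u-v\}$ has a cover by open intervals $I$ with $\sum|I|^{1/N}<1/N$.

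The set $\mathcal O_{r,N}$ is open. Indeed, the pairs $(u,v)$ form a compact family in the uniform norm, and an open cover of $\{\varphi=u-v\}$ remains a cover after a small uniform perturbation of $\varphi$, $u$ and $v$.

It is also dense. Functions with bounded second derivative are dense and are D.C. Add to such a function a small positive multiple of the bounded example (8) just obtained for the exponent $1/(2N)$. All coincidence sets of the sum have dimension at most $1/(2N)$. Since Lipschitz convex functions on $[-r,r]$ extend convexly to $\mathbb R$, the sum belongs to $\mathcal O_{r,N}$.

By Baire's theorem, some $\varphi$ belongs to every $\mathcal O_{r,N}$. All its coincidence sets have dimension zero. $\square$

Proposition 3.1 shows that (a) is sharp. So is (b), because an affine function crossing $\varphi$ transversally agrees with it on a set of dimension at least $d-1$.

## 5. Duality for the multiobjective problem with arbitrary D.C. constraints

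We first show that any description yields countably many scalar D.C. functions which account for all its multipliers. The idea is that of Zajíček's theorem [20], which covers the singular points of a convex function by countably many D.C. hypersurfaces. We need one-sided information in addition, and give a direct proof.

**LEMMA 5.1** *For every description $\mathcal D$ there is a countable family $\mathcal U$ of pairs of real-valued convex functions on $\mathbb R^d$ with the following property. Let $\bar x=(\bar y,\bar s)\in\mathcal A$ and $x_i^*\in\partial h_i(\bar x)$ for all $i$. Let $b:\mathbb R^d\to\mathbb R$ be Lipschitz and differentiable, with $b(\bar y)=\bar s$. Suppose that, for some $w_0>0$,*
$$\sum_{i=1}^m\big(g_i(x)-\ell_i(x)\big)_+\ge w_0\big(b(y)-s\big)\qquad\text{for all }x=(y,s)\text{ near }\bar x.\tag{14}$$
*Then $\bar y\in T_b^+(u,v)$ for some $(u,v)\in\mathcal U$.*

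**Proof.** The function $\Gamma=\sum_i\max\{g_i,h_i\}$ is convex, finite on $\mathcal A$, and has an affine minorant. Let $B\subseteq\mathbb R^k$ be a ball with rational center and radius which meets $\mathcal A$. For $N\in\mathbb N$ and $c\in\mathbb Q$, the function
$$\Gamma_c(y)=\inf_{(z,s)\in B}\{\Gamma(z,s)-cs+N|y-z|\}$$
is real-valued and convex. Let $\mathcal U$ consist of the pairs
$$(u,v)=\frac1{c_2-c_1}\,(\Gamma_{c_1},\Gamma_{c_2})\tag{15}$$
for all such $B$ and $N$ and all rational $c_1<c_2$.

Now assume (14), and choose $B\ni\bar x$ on which it holds. Write $\sum_i\ell_i(y,s)=\ell^0(y)+c_0s$. We have
$$\Gamma-\sum_i\ell_i\ge\sum_i(g_i-\ell_i)_+\ge0,$$
and the left-hand side vanishes at $\bar x$. For $0<w\le w_0$ it follows that
$$\Gamma(z,s)-(c_0-w)s\ge\ell^0(z)+wb(z)\quad\text{on }B,$$
with equality at $\bar x$.

Choose rational numbers $c_0-w_0<c_1<c_2<c_0$ and put $w_j=c_0-c_j$. Take $N$ larger than the Lipschitz constants of the two functions $\ell^0+w_jb$. Then $\Gamma_{c_j}\ge\ell^0+w_jb$ everywhere, with equality at $\bar y$. Consequently
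$$a_j:=\nabla\ell^0+w_j\nabla b(\bar y)\in\partial\Gamma_{c_j}(\bar y),\qquad j=1,2.$$
Since $w_1-w_2=c_2-c_1$, subtraction shows that $\bar y\in T_b(u,v)$ for the pair (15). Finally, by (2),
$$w_1R_b(\bar y,z)\le\Gamma_{c_1}(z)-\Gamma_{c_1}(\bar y)-\langle a_1,z-\bar y\rangle\le(w_1-w_2)\Delta_u(\bar y,z)\le w_1\Delta_u(\bar y,z).\qquad\square$$

We can now state the main result.

**THEOREM 5.1** *Let $k\ge2$ and $0\le\alpha<1$.*

*(a) There is $\varphi\in\mathcal F_\alpha$ such that every description $\mathcal D$ of the feasible set of $(P_\varphi)$ satisfies*
$$\dim Q(\mathcal D)\le(k-1)\alpha.$$

*(b) There is $\varphi\in\mathcal F_\alpha$ such that every description $\mathcal D$ of the feasible set of $(P_\varphi)$ satisfies*
$$\dim S(\mathcal D)\le\max\{k-2,(k-1)\alpha\}.$$

**Proof.** Take $\varphi$ from the corresponding part of Theorem 4.1, and $\mathcal U$ from Lemma 5.1. The map $y\mapsto(y,\varphi(y))$ is bi-Lipschitz, so it is enough to estimate the projections of the two sets onto $\mathbb R^d$.

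(a) Let $\bar x\in Q(\mathcal D)$. By Proposition 2.2, there are $x_i^*\in\partial h_i(\bar x)$, a point $x'$ and $\sigma>0$ with $g_i(x')-\ell_i(x')\le-\sigma$ for all $i$. We use Robinson's argument [17]. If $e(x)=\sum_i(g_i(x)-\ell_i(x))_+$ is finite, convexity gives
$$x+\frac{e(x)}{e(x)+\sigma}(x'-x)\in\mathcal A_{x^*}\subseteq\mathcal A.$$
Thus $\operatorname{dist}(x,\mathcal A)\le e(x)|x-x'|/\sigma$. The function $\varphi(y)-s$ is Lipschitz and non-positive on $\mathcal A$, so (14) holds with $b=\varphi$. The projection of $Q(\mathcal D)$ is therefore covered by the countably many sets $T_\varphi^+(u,v)$, $(u,v)\in\mathcal U$.

(b) Let $\bar x\in S(\mathcal D)$, and take $\lambda$ and $\mu$ as in (1). Define the affine function $b$ by $\langle\lambda,x-\bar x\rangle=\lambda_k(s-b(y))$. Then (14) holds with $w_0=\lambda_k/(1+\max_i\mu_i)$. By Lemma 5.1, some $(u,v)\in\mathcal U$ satisfies
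$$u(\bar y)-v(\bar y)=b(\bar y)=\varphi(\bar y).$$
The projection of $S(\mathcal D)$ is therefore covered by the countably many sets $Z_\varphi(u,v)$, $(u,v)\in\mathcal U$. $\square$

Both bounds are reached with a single constraint.

**THEOREM 5.2** *Let $k\ge2$, $0\le\alpha<1$ and $\varphi\in\mathcal F_\alpha$. The feasible set of $(P_\varphi)$ has a description $\mathcal D$ by one pair of real-valued convex functions for which $Q(\mathcal D)\neq\emptyset$ and*
$$\dim Q(\mathcal D)\ge(k-1)\alpha,\qquad\dim S(\mathcal D)\ge\max\{k-2,(k-1)\alpha\}.$$

**Proof.** Take $v$ from Proposition 3.1 and put $U(y)=|y|^2-v(y)$, so that $U\ge\varphi$. Let $b(y)=\varphi(0)-3\sum_jy_j$. Define
$$\begin{aligned}
g(x)&=|x|^2+\big(|y|^2-s\big)+(b(y)-s)_+,\\
h(x)&=\sup_{z\in\mathcal A}\{2\langle z,x\rangle-|z|^2\}+\max\{|y|^2-s,\,v(y)\}+(b(y)-s)_+.
\end{aligned}$$
The supremum is Asplund's function $|x|^2-\operatorname{dist}(x,\mathcal A)^2$ (cf. [2]). Hence $g$ and $h$ are real-valued and convex, and
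$$g(x)-h(x)=\operatorname{dist}(x,\mathcal A)^2-(s-U(y))_+.$$
This is non-positive on $\mathcal A$. It is positive elsewhere, because there $s<\varphi(y)\le U(y)$. So $(g,h)$ is a description.

For $\bar x=(\bar y,\bar s)\in\mathcal E$, we obtain a supporting affine function $\ell$ of $h$ at $\bar x$ by supporting its three summands separately. For the first we always use $2\langle\bar x,x\rangle-|\bar x|^2$.

Suppose that $U(\bar y)=\varphi(\bar y)$. For the second summand, use a supporting affine function of $v$ at $\bar y$. For the third, use whichever of $0$ and $b(y)-s$ agrees with it at $(\bar y,\bar s+\theta)$ for all small $\theta\ge0$. For small $\theta>0$ we get
$$(g-\ell)(\bar y,\bar s+\theta)=\theta^2-\theta<0.$$
Thus $\bar x\in Q(\mathcal D)$. Propositions 3.1 and 2.2 give $Q(\mathcal D)\ne\emptyset$ and $\dim S(\mathcal D)\ge\dim Q(\mathcal D)\ge d\alpha$.

Suppose next that $\varphi(\bar y)=b(\bar y)$. Since $|\bar y|^2-\bar s\ge v(\bar y)$, the tangent of $|y|^2-s$ at $\bar x$ supports the second summand. The zero function supports the third. With $\lambda=(3,\dots,3,1)$ we obtain
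$$g(x)-\ell(x)=|x-\bar x|^2+|y-\bar y|^2+(b(y)-s)_+\ge-\langle\lambda,x-\bar x\rangle.$$
This is (1) with $\mu=1$, so $\bar x\in S(\mathcal D)$. As $\varphi(0)=b(0)$ and $\nabla\varphi(0)\ne\nabla b$, the implicit function theorem gives $\dim\{\varphi=b\}\ge d-1=k-2$. $\square$

**REMARK 5.1** For the example in Theorem 5.1(a), the same bound holds for the set of efficient solutions near which an error bound
$$\operatorname{dist}(x,\mathcal A)\le C\sum_i\big(g_i(x)-h_i(x)\big)_+$$
is valid, with $C$ depending on the solution. Indeed, $(g_i-h_i)_+\le(g_i-\ell_i)_+$, so such a bound implies (14) with $b=\varphi$.

**REMARK 5.2** If $\alpha>(k-2)/k$, Proposition 4.1 supplies one function which serves in both parts of Theorem 5.1. For the remaining $\alpha$, our two examples are different.

## 6. The cases $\alpha=0$ and $\alpha=1$

For $\alpha=0$, Theorem 5.1 takes the following form.

**COROLLARY 6.1** *For every $k\ge2$ there is a problem $(P_\varphi)$ with a $C^1$ efficient hypersurface, consisting of properly efficient solutions, such that $Q(\mathcal D)$ has dimension zero for every description $\mathcal D$. For $k=2$, the problem can be chosen so that $S(\mathcal D)$ also has dimension zero for every description.*

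For $\alpha=1$ the obstruction disappears. If $\varphi\in\mathcal F_1$ and $\nabla\varphi$ has Lipschitz constant $K$, then
$$g(y,s)=\varphi(y)+K|y|^2-s,\qquad h(y,s)=K|y|^2$$
is a description of $\mathcal A$. Every affine minorant of $h$ is independent of $s$, so each linearized constraint holds strictly for large $s$. The qualification $(CQ)$ of [4] is therefore fulfilled, and $Q(\mathcal D)=S(\mathcal D)=\mathcal E$.

Within the classes $\mathcal F_\alpha$, a Lipschitz gradient thus allows the strong duality theorem of [4] to be applied at every efficient solution. For each $\alpha<1$, Theorem 5.1(b) gives a feasible set for which $S(\mathcal D)$ has surface measure zero, whichever description is chosen.
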